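\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pos}{\operatorname{pos}}

\title{Robust control problems coupled with value functions\\ and the measurability of projective sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
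We study robust control problems whose payoff solves a backward stochastic differential equation (BSDE) with the value function itself in the generator. Such a function is integrated in its own definition, and we ask whether it is measurable enough for the definition to make sense. Under the Lipschitz and integrability conditions of Yang, Zhang and Zhou, with projective admissible sets (for instance, all progressively measurable controls), a unique value function exists in a weighted space provided that every projective set of reals is Lebesgue measurable. This axiom is also necessary. We construct a single exit time problem, with polynomial coefficients, cubes as control sets, a half-space as domain and generator $f=w$, which has a bounded value function if and only if the axiom holds. Its solvability is thus equiconsistent with an inaccessible cardinal, and it never has a bounded Borel value function. We also give two classes of problems for which no additional axiom is needed.
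\end{abstract}

\section{Introduction}

In Maenhout's model of robust portfolio choice \cite{Maenhout}, the penalty for distorting the reference model is multiplied by the investor's own value function. This keeps the problem homothetic, at the price of making its definition circular. Hao and Li \cite{HaoLi} met a similar circularity in mean-field control and studied BSDEs coupled with value functions under Lipschitz conditions. Yang, Zhang and Zhou \cite{YZZ} gave a general two-player formulation, which allows Borel coefficients and an exit time. They freeze the value function in the generator and apply the contraction principle, and their Theorem 1 asserts that there is a unique value function in a weighted space of Borel functions. Their argument does not address whether the value of the frozen problem is again measurable. In an ordinary control problem, measurability matters only once one turns to dynamic programming. Here, without it, the payoff is not defined.

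Measurability of optimal values has long been studied in discrete time. With one player, the semianalytic functions of Bertsekas and Shreve \cite{BS} settle the matter within the usual axioms ZFC of set theory. With two players, Prikry and Sudderth \cite{PS} showed that the measurability of the upper value of a parametrized one-shot Borel game depends on the axioms. Yu \cite{Yu} treated minimax control under analytic determinacy. Carassus and Ferhoune \cite{CF} carried out robust dynamic programming with projective functions under projective determinacy, and we borrow from them the idea of iterating inside this class. Hanson \cite{Hanson} used Diophantine representations to obtain polynomials for which the measurability of a fixed number of alternating suprema and infima, over the reals and the integers, is independent of ZFC or has large cardinal strength. Our use of Diophantine sets follows his idea.

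The object of this paper is the problem of \cite{YZZ}. The state $X$ is a controlled diffusion, $\tau$ is its exit time from a domain, and the unknown function $W$ must satisfy
\begin{gather*}
Y_s=\Psi(\tau,X_\tau)+\int_s^\tau f\big(r,X_r,Y_r,Z_r,W(r,X_r),\bu_r,\bv_r\big)\,dr-\int_s^\tau Z_r\,dB_r,\\
W(t,x)=\sup_{\bu}\inf_{\bv}Y_t .
\end{gather*}
We identify the exact set-theoretic assumption on which a general existence theorem rests:
\begin{center}
(PM)\qquad every projective subset of $\R$ is Lebesgue measurable.
\end{center}
Under the conditions of \cite{YZZ}, and for projective admissible sets, (PM) yields a unique value function in the weighted space, and this function is universally measurable (Theorem \ref{thm:exist}). No determinacy or measurable selection is used. Conversely, there is one control system with polynomial coefficients for which the equation
\[
W(t,x)=\sup_{\bu}\inf_{\bv}\E\Big[3-\tau+\int_t^\tau W(r,X_r)\,dr\Big]
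\]
has a bounded solution only if (PM) holds (Theorems \ref{thm:example} and \ref{thm:equiv}). The reason is that the Gaussian measure of every projective set occurs, up to a known factor, among the values of $W$. In particular, Theorem 1 of \cite{YZZ} does not hold as stated, and enlarging the class of Borel functions does not make it a theorem of ZFC. The example concerns the general existence statement only, and not the explicit solutions of the two investment problems in \cite{YZZ}.

The construction has three obstacles to overcome. First, the data are polynomials and the controls are bounded, so no complicated set can be hidden in them. We obtain an exact test for zero from a tangential exit, and integers from a small circle that has to close up. That tangential exits cause discontinuities, and that analytic systems can have non-subanalytic reachable sets, is classical; see \cite{BP} and \cite{LS}. Second, the problem contains only one supremum and one infimum, whereas (PM) involves arbitrarily many quantifiers. These come from the coupling. Games with control against control are time inconsistent (see \cite{LZZ}, and \cite{PZ} for a related example of Buckdahn), so each occurrence of $W$ in the payoff starts a new optimization. Third, controls may be random, and we have no selection theorem with which the minimizer could answer them. We arrange the game so that a deterministic answer always suffices.

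Section 2 fixes the setting. Section 3 contains the existence theorem, its converse, and two cases that are solvable in ZFC. The polynomial example is built in Section 4. Appendix A deals with the measurability of the solution maps, and Appendix B proves Theorem \ref{thm:zfc}.

\section{Preliminaries}

We work in ZFC unless (PM) is mentioned.

\subsection{The state equation}

Let $B$ be the coordinate process on the completed Wiener space $(\Omega,\mathcal F,\PP)$ of continuous paths $[0,T]\to\R^m$. Let $\mathbb F$ be its augmented filtration, and $\mathbb F^t$ the augmented filtration of its increments after time $t$. ``Progressive'' means $\mathbb F$-progressively measurable, and for processes ``a.e.'' refers to $dr\otimes\PP$.

Fix an open set $\cX\subset\R^n$, Borel subsets $\cU,\cV$ of Euclidean spaces, and Borel coefficients $\alpha,\beta$. We write $\cU[t,T]$ and $\cV[t,T]$ for the $\mathbb F^t$-progressive processes with values in $\cU$ and $\cV$. The state and its exit time are
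\begin{equation}\label{sde}
X_s=x+\int_t^s\alpha(r,X_r,\bu_r,\bv_r)\,dr+\int_t^s\beta(r,X_r,\bu_r,\bv_r)\,dB_r,
\end{equation}
and $\tau=T\wedge\inf\{s\ge t:X_s\notin\cX\}$. Before time $t$ we set the controls equal to $0$ and the state equal to $x$.

\subsection{Notations}

\begin{itemize}
\item $\cX^T=[0,T]\times\cX$.
\item $\cB$ is the Banach space of \emph{all} functions $J:\cX^T\to\R$ with $\sup|J|/b_1<\infty$, where $b_1$ is a given positive Borel function.
\item $\mathbb H^0$ is the space of progressive processes with convergence in measure, and $\mathbb S^0$ is the space of continuous adapted processes with uniform convergence in probability. Both are Polish. Dimensions are suppressed.
\item $\|\cdot\|_2$ is the norm of $L^2(dr\otimes\PP)$ or $L^2(\PP)$.
\item $\gamma$ is the standard Gaussian measure on $\R$, with outer measure $\gamma^*$ and inner measure $\gamma_*$.
\end{itemize}

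Let $H:[0,T]\times\Omega\to\R$ be any function whose modulus is dominated by a finite progressive process. The essential infimum $H^*$ of its progressive a.e.\ majorants is its least such majorant (compare \cite[Section 1.2]{VW}). Put $H_*=-(-H)^*$. For progressive $R$,
\begin{equation}\label{env}
H\le H'+R\ \text{ a.e.}\quad\Longrightarrow\quad H^*\le (H')^*+R\ \text{ and }\ H_*\le (H')_*+R\ \text{ a.e.}
\end{equation}

In a Polish space, the $\Sigma^1_1$ sets are the analytic sets, the $\Pi^1_k$ sets are the complements of $\Sigma^1_k$ sets, and the $\Sigma^1_{k+1}$ sets are the projections of $\Pi^1_k$ sets. A set is \emph{projective} if it lies in one of these classes, and a function is projective if its graph is. Projective sets are stable under finite Boolean operations, Borel preimages and quantifiers over Polish spaces \cite[Section 37]{Kechris}. By the isomorphism theorem for measures \cite[17.41]{Kechris}, (PM) makes all projective sets and functions universally measurable.

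\subsection{The payoff function}

The functions $f$ and $\Psi$ are Borel. We assume that there are a constant $K_1\ge0$ and non-negative Borel functions $b_2,b_3,b_4$ with the following properties.
\medskip

\textbf{Assumption B1.} $|f(t,x,y,z,w,u,v)-f(t,x,y',z',w',u,v)|$ is at most
\[
K_1(|y-y'|+|z-z'|)+b_2(t,u,v)|w-w'|.
\]

\textbf{Assumption B2.} $|f(t,x,0,0,0,u,v)|\le b_1(t,x)b_2(t,u,v)+b_3(t,u,v)$.
\medskip

\textbf{Assumption B3.} $|\Psi(t,x)|\le b_4(x)$.
\medskip

For a progressive process $G$, consider the BSDE
\begin{equation}\label{bsde}
Y_s=\Psi(\tau,X_\tau)+\int_s^T\one_{[t,\tau)}(r)f(r,X_r,Y_r,Z_r,G_r,\bu_r,\bv_r)\,dr-\int_s^TZ_r\,dB_r
\end{equation}
and put $\cJ(t,x;\bu,\bv;G)=\E[Y_t]$. The expectation is redundant when $Y_t$ is deterministic, as it is in \cite{YZZ}.

\subsection{The admissible sets}

For $(t,x)\in\cX^T$ we are given nonempty sets $\cU(t,x)\subset\cU[t,T]$ and $\cV(t,x)\subset\cV[t,T]$. In the next three assumptions, $(t,x)$ and the admissible pair $(\bu,\bv)$ are arbitrary, and $b_2,b_3$ are evaluated along $(\bu,\bv)$.
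\medskip

\textbf{Assumption A1.} Equation \eqref{sde} has exactly one solution in $\mathbb S^0$.
\medskip

\textbf{Assumption A2.} For a constant $K_2$,
\[
\big\|(b_1(\cdot,X)b_2+b_3)\one_{[t,\tau)}\big\|_2+\|b_4(X_\tau)\|_2\le K_2b_1(t,x).
\]

\textbf{Assumption A3.} With $C_0=e^{(K_1+1)^2T/2}$, for a constant $\delta>0$,
\[
\big\|b_1(\cdot,X)b_2\one_{[t,\tau\wedge(t+\delta))}\big\|_2\le b_1(t,x)/(2C_0).
\]

\textbf{Assumption A4.} The sets $\{(t,x,\bu):\bu\in\cU(t,x)\}$ and $\{(t,x,\bv):\bv\in\cV(t,x)\}$ are projective in $\cX^T\times\mathbb H^0$.

\begin{remark}
Assumptions B1--B3 and A1--A3 follow from the hypotheses of \cite[Theorem 1]{YZZ}. The weighted norm there is written as an essential supremum. It has to be read as a supremum, because it is used along trajectories that may stay in a Lebesgue null set. Assumption A4 holds when all controls are admissible; see Lemma \ref{lem:borel}.
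\end{remark}

If $|G|\le Cb_1(\cdot,X)$ on $[t,\tau)$, then \eqref{bsde} has a unique square-integrable solution \cite{EPQ}. For $J\in\cB$ let $J[X]_r=J(r,X_r)\one_{[t,\tau)}(r)$, and define
\[
\cT^*J(t,x)=\sup_{\bu\in\cU(t,x)}\ \inf_{\bv\in\cV(t,x)}\cJ\big(t,x;\bu,\bv;J[X]^*\big).
\]
The operator $\cT_*$ is defined in the same way with $J[X]_*$.

\begin{definition}\label{def}
A function $W\in\cB$ is a \emph{value function} if $W[X]$ agrees a.e.\ with a progressive process for all initial points and admissible controls, and
\[
W(t,x)=\sup_{\bu\in\cU(t,x)}\ \inf_{\bv\in\cV(t,x)}\cJ\big(t,x;\bu,\bv;W[X]\big)\qquad\text{for all }(t,x)\in\cX^T.
\]
\end{definition}

Thus we ask for measurability only along trajectories. Every universally measurable $J$ has this property, since it agrees with a Borel function almost everywhere for the law of $(r,X_r)$. For such $J$ we write $\cT J=\cT^*J=\cT_*J$.

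\section{The main results}

\subsection{The existence and uniqueness of value function}

\begin{theorem}\label{thm:exist}
Let Assumptions B1--B3 and A1--A3 hold.
\begin{enumerate}
\item The operators $\cT^*$ and $\cT_*$ have unique fixed points $W^*$ and $W_*$ in $\cB$. A value function, if it exists, equals both of them.
\item If A4 and (PM) also hold, then $W^*=W_*$ is universally measurable and is the unique value function.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We use the contraction of \cite{YZZ}, with an exponential weight in place of their backward induction. It\^o's formula for $e^{(K_1+1)^2r}|Y_r-Y'_r|^2$ and Assumption B1 give
\[
|\cJ(t,x;\bu,\bv;G)-\cJ(t,x;\bu,\bv;G')|\le C_0\big\|b_2(G-G')\one_{[t,\tau)}\big\|_2 .
\]
In the same way $|\cJ(t,x;\bu,\bv;0)|\le C_0K_2b_1(t,x)$. So both operators map $\cB$ into itself. Equip $\cB$ with the equivalent norm $\|J\|_{(\nu)}=\sup e^{\nu t}|J|/b_1$. By \eqref{env},
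\[
|J[X]^*_r-J'[X]^*_r|\le\|J-J'\|_{(\nu)}\,e^{-\nu r}b_1(r,X_r)\one_{[t,\tau)}(r)\quad\text{a.e.}
\]
We split the time integral at $t+\delta$ and use A3 and A2 to get
\[
\|\cT^*J-\cT^*J'\|_{(\nu)}\le\big(\tfrac12+C_0K_2e^{-\nu\delta}\big)\|J-J'\|_{(\nu)} .
\]
For large $\nu$, $\cT^*$ is a contraction, and so is $\cT_*$. A value function is a fixed point of both. This proves (1).
\smallskip

\textbf{Step 2.} Assume A4 and (PM), and let $J\in\cB$ be projective. We show that $\cT J$ is projective. Extend $J$ by zero outside $\cX^T$ and let $D$ be its graph. Since $D$ is universally measurable, a probability measure $\mu$ satisfies $\mu(D)=1$ if and only if
\[
\forall j\ge1\ \ \exists K\text{ compact}:\quad K\subset D\ \text{ and }\ \mu(K)\ge1-1/j .
\]
The compact sets form a Polish space. The relation $K\subset D$ is projective, and $\mu(K)$ is upper semicontinuous in $(\mu,K)$. Hence $\{\mu:\mu(D)=1\}$ is projective.

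Let $\mu_{X,G}$ be the law of $(r,X_r,G_r)$ under $T^{-1}dr\otimes\PP$. It depends continuously on $(X,G)\in\mathbb S^0\times\mathbb H^0$, and $G=J(\cdot,X)$ a.e.\ exactly when $\mu_{X,G}(D)=1$. Let $\Lambda$ be the analytic set of Lemma \ref{lem:borel}. For admissible controls, $y=\cJ(t,x;\bu,\bv;J[X])$ is equivalent to the projective relation
\[
R(t,x,\bu,\bv,y):\qquad\exists X,G\quad (t,x,\bu,\bv,X,G,y)\in\Lambda\ \text{ and }\ \mu_{X,G}(D)=1 .
\]
Therefore $\cT J(t,x)>c$ if and only if
\begin{equation}\label{level}
\exists\bu\in\cU(t,x)\ \ \exists c'>c\ \ \forall\bv\in\cV(t,x)\ \ \forall y:\quad R(t,x,\bu,\bv,y)\Rightarrow y\ge c'.
\end{equation}
This is projective in $(t,x,c)$, and so the graph of $\cT J$ is projective.
\smallskip

\textbf{Step 3.} By Step 2, the iterates $(\cT^*)^k0$ and $(\cT_*)^k0$ coincide and are projective, hence universally measurable. Their limit $W^*=W_*$ is universally measurable as well, so it satisfies Definition \ref{def}.
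\end{proof}

\subsection{The necessity of the axiom}

Take $m=1$, $T=3$, and
\begin{gather*}
x=(x_0,\xi,q,g)\in\cX=(0,\infty)\times\R\times\R^3\times\R^d,\\
u=(u_1,u_2,u_3,u',u'')\in\cU=[-1,1]^{3+d+d'},\qquad v\in\cV=[-1,1]^3 .
\end{gather*}
Given a polynomial $P$ and a number $\lambda>0$, \emph{Problem $\mathbf P_\lambda$} has the state equation
\begin{equation}\label{poly}
\begin{gathered}
dX^0_r=\big[2(r-2)+P(r,\xi_r,q_r,g_r,\bu_r)^2\big]dr,\\
d\xi_r=\bu_{1,r}\,dB_r,\qquad dq_r=\bu_{2,r}\bv_r\,dr,\qquad dg_r=\bu'_r\,dr,
\end{gathered}
\end{equation}
the terminal payoff $\Psi(t,x)=3-t$ and the generator $f=\lambda w$. All controls are admissible. The system is solved by successive integration, and all our assumptions hold with $b_1=1$, $b_2=\lambda$, $b_3=0$, $b_4=3$. So $\cB$ consists of the bounded functions.

\begin{theorem}\label{thm:example}
There are $d,d'$ and a polynomial $P$ with integer coefficients with the following property. For every $\lambda>0$ and every projective set $A\subset\R$, there are $g^\circ\in\R^d$ and $c_0,c_1>0$ such that, in Problem $\mathbf P_\lambda$,
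\begin{gather}
W^*\big(1,(1,\xi,0,g^\circ)\big)=W_*\big(1,(1,\xi,0,g^\circ)\big)=c_1\one_A(\xi)\quad\text{for all }\xi\in\R,\label{slice}\\
W^*\big(0,(4,0,0,g^\circ)\big)=c_0\gamma^*(A),\qquad W_*\big(0,(4,0,0,g^\circ)\big)=c_0\gamma_*(A).\label{measure}
\end{gather}
In particular, Problem $\mathbf P_\lambda$ has no bounded Borel value function.
\end{theorem}

The proof occupies Section 4. From now on $P$ is this polynomial.

\begin{theorem}\label{thm:equiv}
Fix $\lambda>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] (PM) holds.
\item[(b)] Every problem satisfying B1--B3 and A1--A4 has a value function in $\cB$.
\item[(c)] Problem $\mathbf P_\lambda$ has a bounded value function.
\item[(d)] $W^*=W_*$ in Problem $\mathbf P_\lambda$.
\end{enumerate}
They are false in G\"odel's constructible universe $L$. They are consistent with ZFC if and only if the existence of an inaccessible cardinal is.
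\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} gives (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d), and (c) is a case of (b). If (d) holds, then \eqref{measure} gives $\gamma^*(A)=\gamma_*(A)$ for every projective $A$, which is (a).

The rest follows from three theorems of set theory. In $L$ there is a non-measurable $\Sigma^1_2$ set \cite[Chapter 25]{Jech}. If an inaccessible cardinal is consistent with ZFC, then so is (PM) (Solovay \cite{Solovay}). If all $\Sigma^1_3$ sets are Lebesgue measurable, then $\aleph_1$ is inaccessible in $L$ (Shelah \cite{Shelah}).
\end{proof}

\begin{remark}
The inaccessible cardinal is due to the coupling. If $f$ does not depend on $w$ and the sets in A4 are Borel, then \eqref{level} with $J=0$ shows that $\{W^*>c\}$ is $\Sigma^1_2$. The measurability of all such sets is consistent if ZFC is \cite{MS}.
\end{remark}

\subsection{Two cases that need no additional axiom}

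Let $d_\cX$ be the signed distance to $\partial\cX$, positive in $\cX$, with $d_\cX=+\infty$ if $\cX=\R^n$. For $h\in\R$ put $\tau_h=T\wedge\inf\{s\ge t:d_\cX(X_s)\le h\}$.

\begin{theorem}\label{thm:zfc}
\begin{enumerate}
\item Let B1--B3 and A1--A3 hold. Suppose that $\cV$ is a single point, that the sets in A4 are analytic, and that $f$ is nondecreasing in $w$. Then the value function exists and is upper semianalytic.
\item Let $\cU,\cV$ be compact and convex, with all controls admissible. Suppose that $\alpha$, $\beta$, $\Psi$ and $f(\cdot,\cdot,0,0,0,\cdot,\cdot)$ are bounded, that $\Psi$ is Lipschitz, and that $\alpha,\beta,f$ are Lipschitz in all variables except $t$, uniformly in $t$. If
\begin{equation}\label{graze}
\lim_{h\downarrow0}\ \sup_{t,x,\bu,\bv}\E[\tau_{-h}-\tau_h]=0,
\end{equation}
for example if $\cX=\R^n$, then there is a unique bounded value function, and it is Borel.
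\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\begin{remark}
Section 4 uses the rate $P^2$ only through its sign and its zero set. We may therefore divide it by a high power of $1+\xi^2+|q|^2+|g|^2$. Theorems \ref{thm:example} and \ref{thm:equiv} then hold for smooth bounded coefficients that satisfy every hypothesis of Theorem \ref{thm:zfc}(2) except \eqref{graze}. Likewise, Problem $\mathbf P_\lambda$ satisfies every hypothesis of Theorem \ref{thm:zfc}(1) except that it has a second player.
\end{remark}

\section{The polynomial example}

\subsection{A discrete game}

A \emph{condition} is a formula built with finitely many ``and'' and ``or'' from inequalities $Q\ge0$, where $Q$ is a polynomial with integer coefficients. Equations are conditions. Call a set $D\subset\R^k$ \emph{Diophantine} if, for some condition $\Gamma$,
\[
w\in D\iff \Gamma(w,n_1,\dots,n_l)\text{ holds for some positive integers }n_1,\dots,n_l .
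\]
This class is stable under finite unions, finite intersections and existential quantifiers over integers. Strict inequalities are allowed, since $Q>0$ means that $nQ\ge1$ for some $n\ge1$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Davis}, every recursively enumerable set of integer vectors is Diophantine.

Let $I=(0,1]$, and let $\langle s\rangle\in I$ be the representative of $s\in\R$ modulo $1$. Let $(O_n)_{n\ge1}$ be a computable list of the open boxes in $\R^4$ with rational corners. For $p\in\R$ put
\[
C_p=\R^4\setminus\bigcup\{O_n:\lfloor4^np\rfloor\text{ is odd}\}.
\]
Every closed set $C\subset\R^4$ is of this form: take for $p$ the sum of $4^{-n}$ over the $n$ with $O_n\cap C=\emptyset$.

A \emph{position} is a tuple $(p,\xi,a,e)$ with $p,\xi\in\R$, $a=(a_0,a_1,a_2,a_3)\in[0,1]^4$ and $e\in\R^2$. A vector $a'\in[0,1]^4$ is a \emph{legal move} from it in the following two cases.
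\begin{enumerate}
\item[(i)] $a_0=0$ and $a'=(1,a_1,a_2,a_3)$.
\item[(ii)] $a_0=1$ and $a'=(0,a_3,\langle e_2\rangle,c)$ with $c\in I$. In addition, for $n=\lfloor1/\langle e_1\rangle\rfloor$, either $\lfloor4^np\rfloor$ is even or $(\xi,a_1,a_2,a_3)\notin O_n$.
\end{enumerate}
In one round the maximizer makes a legal move, and then the minimizer chooses a new $e$. Let $S_k$ be the set of positions from which the maximizer can survive $k$ rounds. That is, $S_0$ contains all positions, and $(p,\xi,a,e)\in S_{k+1}$ if there is a legal move $a'$ with $(p,\xi,a',e')\in S_k$ for all $e'\in\R^2$. Membership in $S_k$ depends on $e$ only modulo $\mathbb Z^2$, and it does not depend on $e$ at all when $a_0=0$.

\begin{lemma}\label{lem:game}
\begin{enumerate}
\item The set of all $(p,\xi,a,e,a')$ such that $a'$ is a legal move is Diophantine.
\item For every projective $A\subset\R$ there are $N\ge1$, $p\in\R$ and $a^\circ\in[0,1]^4$ such that, for all $\xi$ and $e$, we have $(p,\xi,a^\circ,e)\in S_N$ if and only if $\xi\in A$.
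\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\langle e_j\rangle=e_j-m_j$, where the integer $m_j$ satisfies $0<e_j-m_j\le1$. The integer $n$ is determined by $n\langle e_1\rangle\le1<(n+1)\langle e_1\rangle$. The number $4^n$, and the numerators and denominators of the corners of $O_n$, are computable from $n$. Finally, $\lfloor4^np\rfloor$ is even if and only if $2m\le4^np<2m+1$ for some integer $m$. All these relations are Diophantine.

(2) Every $F_\sigma$ set $\bigcup_jE_j$, with $E_j$ closed, is the projection along $I$ of the relatively closed set $\bigcup_jE_j\times\{1/j\}$. The irrationals of $I$ form a $G_\delta$ copy of the Baire space. So every analytic set is the projection along $I$ of a $G_\delta$ set, and every $\Sigma^1_{j+1}$ set is the projection along $I$ of a $\Pi^1_j$ set. Since $A$ is $\Pi^1_{2k-1}$ for some $k\ge1$, there is a relatively closed set $E\subset\R\times I^{2k}$ with
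\begin{equation}\label{normal}
\xi\in A\iff\forall y_1\exists z_1\cdots\forall y_k\exists z_k:\ (\xi,y_1,z_1,\dots,y_k,z_k)\in E .
\end{equation}
All quantifiers in this proof range over $I$.

The disjoint union $\mathcal H$ of $I^0,I^2,\dots,I^{2k}$, the space of histories, is a countable union of nonempty compact metric spaces. The $j$th of them is a continuous image of a Cantor set placed in $[\frac1{2j+1},\frac1{2j}]$. This gives a relatively closed set $F\subset I$ and a continuous surjection $h:F\to\mathcal H$. Let $C'$ be the set of $(\xi,c,y,c')\in\R\times F\times I\times F$ such that
\begin{itemize}
\item $h(c')=(h(c),y,z)$ for some $z\in I$, and
\item $(\xi,h(c'))\in E$ if $h(c')\in I^{2k}$.
\end{itemize}
It is relatively closed in $\R\times I^3$. Choose $p$ with $C_p=\overline{C'}\cup(\R\times\{0\}\times\R^2)$, so that $C_p\cap(\R\times I^3)=C'$. Put $a^\circ=(0,0,0,c_0)$, where $h(c_0)$ is the empty history.

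Suppress $p,\xi$ and the irrelevant $e$. In (ii), the pair $(n,\langle e_2\rangle)$ takes every value in $\{1,2,\dots\}\times I$. Two rounds therefore give
\[
(0,a_1,a_2,a_3)\in S_{j+2}\iff(\xi,a_1,a_2,a_3)\in C_p\ \text{ and }\ \forall y\,\exists c:\ (0,a_3,y,c)\in S_j .
\]
With $N=2k+2$, it follows that $a^\circ\in S_N$ if and only if
\[
\forall y_1\exists c_1\cdots\forall y_k\exists c_k:\quad(\xi,c_{j-1},y_j,c_j)\in C'\ \text{ for }j=1,\dots,k .
\]
As $h$ is onto, this is the right-hand side of \eqref{normal}.
\end{proof}

\subsection{The polynomial}

Let $\Gamma(p,\xi,a,e,a',n_1,\dots,n_l)$ be a condition given by Lemma \ref{lem:game}(1). We split the block $g$ of the state as
\[
g=(\epsilon,p,\theta,\ba,\ba',\rho,\zeta)\in\R\times\R\times\mathbb C\times\R^4\times\R^4\times\R^l\times\mathbb C^l=\R^d .
\]
The matching coordinates of the control $u'$ are denoted by $\dot\epsilon,\dot p,\dot\theta$, and so on. The variable $\theta$ is a clock, $\ba$ and $\ba'$ store the old and the new move, and $\rho,\zeta$ produce integers. Substitute
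\begin{equation}\label{subst}
a=\ba/\epsilon,\qquad a'=\ba'/\epsilon,\qquad e=(q_1,q_2)/\epsilon,\qquad n_j=\epsilon/(4\rho_j)
\end{equation}
in $\Gamma$, and multiply each inequality by a high even power of $4\epsilon\rho_1\cdots\rho_l$. The result is a condition $\widehat\Gamma$, equivalent to $\Gamma$ when $\epsilon$ and all $\rho_j$ are positive.

We now define five conditions on $(t,\xi,q,g,u_1,u_2,u_3,u')$. The first is
\begin{enumerate}
\item[(R0)] \emph{Noise.} $t\le1$, $u_1=1$, $u_2=0$, $u'=0$.
\end{enumerate}
For $j=1,\dots,4$, condition (R$j$) requires that
\[
t\ge1,\qquad u_1=0,\qquad\dot\epsilon=\dot p=0,\qquad\epsilon\dot\theta=i\theta,
\]
that all coordinates of $\ba,\ba',\rho$ lie in $[0,\epsilon]$, that $\theta$ lies in the closed $j$th quadrant, and further:
\begin{enumerate}
\item[(R1)] \emph{Reply.} $u_2=1$, $\dot\ba'=0$, $\zeta=0$.
\item[(R2)] \emph{Pause.} $u_2=0$, $\dot\ba'=0$, $\ba=\ba'$, $\zeta=0$.
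\item[(R3)] \emph{Move.} $u_2=0$, $\dot\ba=0$, $\zeta=0$, $(1+q_3^2)u_3=q_3$.
\item[(R4)] \emph{Check.} $u_2=0$, $\dot\ba=\dot\ba'=0$, $\dot\rho=0$, $\widehat\Gamma$ holds, and for all $j\le l$,
\[
|\dot\zeta_j|^2=1,\qquad\rho_j\dot\zeta_j=i(\zeta_j+\rho_j).
\]
\end{enumerate}

To turn a condition into a polynomial, replace each inequality $Q(w)\ge0$ by
\[
Q(w)-Ms^2(1+|w|^2)^M.
\]
Here $w$ lists the variables occurring in $Q$, $s$ is a new variable, and the integer $M$ is so large that $|Q|\le M(1+|w|^2)^M$. Replace ``and'' by a sum of squares and ``or'' by a product. If the resulting polynomial vanishes, the condition holds. If the condition holds, the polynomial vanishes for values of the new variables that lie in $[0,1]$ and depend continuously on the old ones.

Let $P_j$ be the polynomial obtained from (R$j$), let $u''$ list all the new variables, and put
\[
P=P_0P_1P_2P_3P_4 .
\]
Note that $P_0,P_1,P_2$ contain neither $\xi$ nor $q$.

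\subsection{Proof of Theorem \ref{thm:example}}

Fix $\lambda$ and $A$, and take $N,p,a^\circ$ from Lemma \ref{lem:game}(2). Set
\begin{gather*}
\epsilon=\frac1{(2N+1)\pi},\qquad g^\circ=(\epsilon,p,\epsilon,\epsilon a^\circ,\epsilon a^\circ,0,0),\\
s_k'=2-2\pi k\epsilon,\qquad s_k=s_k'-\pi\epsilon/2\qquad(0\le k\le N).
\end{gather*}
Call a point $(t,x)$ \emph{lost} if $x_0>(t-2)^2$. Call it \emph{active} if $t<2$, $x_0=(t-2)^2$, and
\begin{itemize}
\item for $t<1$: $q=0$ and $g=g^\circ$;
\item for $t\ge1$: the first coordinate of $g$ is $\epsilon$, and $\theta=\epsilon e^{i(t-1)/\epsilon}$.
\end{itemize}
A path is \emph{faultless} on an interval if $P=0$ along it at almost every time there. By \eqref{poly}, $X^0_r-(r-2)^2$ increases at rate $P^2$. So a path from a lost point stays lost and has $\tau=3$. A path from an active point is active, before time $2$, as long as it is faultless, and is lost afterwards. It has $\tau=2$ if it is faultless up to time $2$, and $\tau=3$ otherwise.

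The clock divides $[1,2)$ into half-open \emph{phases} of length $\pi\epsilon/2$. In them a faultless path obeys (R1), (R2), (R3), (R4) in cyclic order. The pauses are the intervals $[s_k,s_k')$. We call $[s_1,2)$ \emph{stage} $0$, $[s_{k+1},s_k)$ stage $k$ for $1\le k<N$, and $[0,s_N)$ stage $N$. The position of a state is
\[
\pos(x)=\big(p,\xi,\ba'/\epsilon,(q_1,q_2)/\epsilon\big).
\]

After time $1$ a faultless path has $u_1=0$, so we first consider deterministic controls with $\xi$ held constant. Let $(t,x)$ be active, with $t\ge1$ in stage $k$. A \emph{plan} is a deterministic control $\bu$ whose path is faultless on $[t,s_k']$. This property does not depend on $\bv$. Indeed, $\bv$ moves only $q$, and only in the reply phase ending at $s_k$, while $P_1$ and $P_2$ do not contain $q$. For $k\ge1$, a plan is \emph{winning} if $\pos(X_{s_k})\in S_k$ for every deterministic $\bv$. For $k=0$, every plan is winning. Put $\chi(t,x)=1$ if a winning plan exists, and $\chi(t,x)=0$ otherwise.

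\begin{lemma}\label{lem:plans}
Let $(t,x)$ be active with $t\ge1$, and let all controls be deterministic.
\begin{enumerate}
\item Let $t\in[s_k,s_k')$ with $k\ge1$. Suppose that $\ba=\ba'$, $\zeta=0$, and the coordinates of $\ba,\rho$ lie in $[0,\epsilon]$. Then $\chi(t,x)=1$ if and only if $\pos(x)\in S_k$.
\item Let $t$ be in stage $k$. Along a winning plan, $\chi(r,X_r)=1$ for all $r\in[t,s_k')\setminus\{s_k\}$, whatever $\bv$ is.
\item Let $t$ be in stage $k$ and $\chi(t,x)=0$. There is a choice of $(\bv_1,\bv_2)$ such that, for all $\bu$, $\bv_3$ and $r\in[t,s_k')\setminus\{s_k\}$, we have $\chi(r,X_r)=0$ if the path is faultless on $[t,r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The time $t$ is in stage $k-1$. We claim that the values of $\ba'/\epsilon$ that plans produce at time $s_{k-1}$ are exactly the legal moves from $\pos(x)$.

Along a plan, $\ba$ and $q$ are constant until the check ends, and $\ba'$ is constant from the start of the check. By (R3), (R1) and continuity, $\zeta=0$ at both ends of the check. During the check $\rho_j$ is constant. If it were $0$, then (R4) would give both $\zeta_j\equiv0$ and $|\dot\zeta_j|=1$. So $\rho_j>0$, and
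\[
\zeta_j=\rho_j\big(e^{is/\rho_j}-1\big),
\]
where $s$ is the time since the check began. As this vanishes at $s=\pi\epsilon/2$, the number $\epsilon/(4\rho_j)$ is a positive integer. By \eqref{subst}, $\widehat\Gamma$ then says that the move is legal.

Conversely, take a legal move $a'$ with integer witnesses $n_j$. In the move phase, steer $\ba'$ linearly to $\epsilon a'$ and $\rho_j$ to $\epsilon/(4n_j)$, with $u_3=q_3/(1+q_3^2)$. Follow the above circles in the check, and steer $\ba$ linearly to $\ba'$ in the reply phase. Each steered coordinate travels at most $\epsilon<\pi\epsilon/2$, so the control stays in the cube. With the corresponding $u''$ this is a plan, which proves the claim.

In the reply phase, the minimizer can shift $(q_1,q_2)/\epsilon$ by any vector in $[-\pi/2,\pi/2]^2$, and so reach every class modulo $\mathbb Z^2$. Assertion (1) is now the definition of $S_k$.

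(2) If $k=0$ or $r<s_k$, the rest of the plan is a winning plan from $(r,X_r)$. Otherwise $s_k<r<s_k'$. Then $\pos(X_r)=\pos(X_{s_k})\in S_k$, and (1) applies.

(3) If $k=0$, there is no plan from $(t,x)$. By concatenation there is none from a point reached faultlessly.

Let $k\ge1$. We first find $(\bv_1,\bv_2)$ against which \emph{every} plan gives $\pos(X_{s_k})\notin S_k$. Let $\mathcal M$ be the set of values of $\ba'/\epsilon$ that plans produce at time $s_k$. If $t$ is in the check or the reply phase, then $\ba'$ is frozen and $\mathcal M$ has at most one element. If $t$ is earlier, the argument in (1) shows that $\mathcal M$ consists of legal moves from one position. So either $\mathcal M$ has at most one element, or all its elements have $a_0'=0$. In the first case all plans give the same position against a given $\bv$, so a control that defeats one plan defeats all. In the second case membership in $S_k$ does not depend on $\bv$, and any control will do. The component $\bv_3$ does not affect the position.

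Now let the path be faultless on $[t,r]$. If $r<s_k$ and $\chi(r,X_r)=1$, concatenation gives a plan from $(t,x)$ that reaches $S_k$ against this $\bv$, which is impossible. If $s_k<r<s_k'$, the control can be continued to a plan by keeping $\ba,\ba',\rho,\zeta$ fixed. Hence $\pos(X_r)\notin S_k$, and (1) gives $\chi(r,X_r)=0$.
\end{proof}

We prove Theorem \ref{thm:example} for $W^*$. Choose Borel sets $A_*\subset A\subset A^*$ with $\gamma(A_*)=\gamma_*(A)$ and $\gamma(A^*)=\gamma^*(A)$. The proof for $W_*$ is the same with all stars lowered. At active points with $t<1$, put
\[
\chi(t,x)=\phi(t,\xi):=\PP(\xi+B_1-B_t\in A^*).
\]
Define a bounded positive function $\kappa$ on $[0,2)$ stage by stage. Let $\kappa(t)=e^{\lambda(2-t)}$ in stage $0$, and $\kappa(t)=e^{\lambda(s_k-t)}\lambda\int_{s_k}^{s_k'}\kappa\,dr$ in stage $k\ge1$. Then
\begin{equation}\label{kappa}
\kappa(t)=\one_{\{k=0\}}+\lambda\int_t^{s_k'}\kappa(r)\,dr\qquad\text{for $t$ in stage }k .
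\end{equation}
Let $\mathcal C$ be the set of $J\in\cB$ that vanish at lost points and equal $\kappa\chi$ at active points. It is nonempty and closed. We show that $\cT^*$ maps $\mathcal C$ into itself. Fix $J\in\mathcal C$. The payoff to be optimized is
\[
\E\Big[3-\tau+\lambda\int_t^3J[X]^*_r\,dr\Big].
\]
From a lost point it is $0$. So let $(t,x)$ be active, with $t$ in stage $k$. Then $J[X]\ge0$.
\smallskip

\textbf{Step 1. The minimizer can cut off the payoff at time $s_k'$.} Let $k\ge1$, and let $\bu$ be any control, possibly random. For $c\in\R$, let $F_c$ be the event that $\bu_3=c$ almost everywhere on some interval with left endpoint $s_k'$. These events are disjoint, so all but countably many are null.

Take $\bv_3$ constant and deterministic. On paths that are faultless up to $s_k'$, the third coordinate of $q$ at that time is the number $\bar q=q_3+\ell\bv_3$. Here $\ell>0$ is the length of the part after $t$ of the reply phase ending at $s_k$. We can thus choose $\bv_3$ so that $F_c$ is null for $c=\bar q/(1+\bar q^2)$. By (R3), the path is then almost surely lost at all times after $s_k'$. Consequently $\tau=3$ and $J[X]_r=0$ for $r>s_k'$, whatever $\bv_1,\bv_2$ are.

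For $k=0$ we have $s_0'=2$, and $J[X]_r=0$ for $r>2$ under all controls.
\smallskip

\textbf{Step 2. The case $t\ge1$.} Under random controls, $\bu_1=0$ a.e.\ up to the stopping time at which the path ceases to be faultless. So $\xi$ is almost surely constant until then, and Lemma \ref{lem:plans} applies path by path.

Given $\bu$, choose $\bv_3$ by Step 1. If $\chi(t,x)=0$, also choose $(\bv_1,\bv_2)$ by Lemma \ref{lem:plans}(3). Then
\begin{equation}\label{upper}
J[X]\le\chi(t,x)\,\kappa\,\one_{[t,s_k')}\ \text{ a.e.},\qquad 3-\tau\le\chi(t,x)\one_{\{k=0\}}\ \text{ a.s.}
\end{equation}
For $k=0$, the second inequality holds because an exit at time $2$ requires a plan.

The reverse inequalities are trivial if $\chi(t,x)=0$. If $\chi(t,x)=1$, let the maximizer follow a winning plan. By Lemma \ref{lem:plans}(2), they then hold against every $\bv$. The bounds in \eqref{upper} are progressive, so they pass to $J[X]^*$. By \eqref{kappa}, $\cT^*J(t,x)=\kappa(t)\chi(t,x)$.
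\smallskip

\textbf{Step 3. The case $t<1$.} Here $k=N$. Put $\eta=\xi+B_1-B_t$ and
\[
H_r=\kappa(r)\phi(r,\xi+B_r-B_t)\one_{[t,1)}(r)+\kappa(r)\one_A(\eta)\one_{[1,s_N')}(r).
\]
As long as a path is faultless and $r<s_N'$, it has $\xi_r=\xi+B_{r\wedge1}-B_t$ and $\ba'=\epsilon a^\circ$. For $r\ge1$ its position lies in $S_N$ if and only if $\eta\in A$, by Lemma \ref{lem:game}(2). The definition of $\chi$ and Lemma \ref{lem:plans}(1) then give $\chi(r,X_r)\le\one_A(\eta)$ for $r\ne s_N$. By Step 1, every $\bu$ therefore has an answer $\bv$ with $\tau=3$ and $J[X]\le H$ a.e.

Conversely, let the maximizer obey (R0), (R1) and (R2) in turn, keeping $\ba,\ba',\rho,\zeta$ fixed. Since $P_0,P_1,P_2$ do not contain $\xi$ or $q$, one deterministic control does this against every $\bv$. Along it, $\chi(r,X_r)=\one_A(\eta)$ on $[1,s_N')$, so $J[X]\ge H$ a.e. By \eqref{env},
\[
\cT^*J(t,x)=\lambda\,\E\int_t^{s_N'}H^*_r\,dr .
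\]

We claim that $H^*$ is obtained from $H$ by replacing $A$ with $A^*$. The process so obtained is a progressive majorant. Let $G$ be another one. By Fubini's theorem, for almost every $r\in[1,s_N')$ we have, up to a null set, $G_r\ge0$ and $\{G_r<\kappa(r)\}\subset\{\eta\notin A\}$. So the event $\{G_r<\kappa(r)\}$ is, up to a null set, a countable union of compact sets $K\subset\{\eta\notin A\}$. As $\eta$ is continuous on $\Omega$, each $\eta(K)$ is a compact set disjoint from $A$, and it meets $A^*$ in a $\gamma$-null set. The law of $\eta$ is equivalent to $\gamma$. Hence $G_r\ge\kappa(r)\one_{A^*}(\eta)$ a.s., which proves the claim. For $H_*$, apply the same argument to the event $\{G_r>0\}\subset\{\eta\in A\}$, where $G$ is a minorant.

By the claim and the Markov property, $\E[H_r^*]=\kappa(r)\phi(t,\xi)$ for almost every $r\in[t,s_N')$. So \eqref{kappa} gives $\cT^*J(t,x)=\kappa(t)\phi(t,\xi)$.
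\smallskip

\textbf{Step 4. Conclusion.} The contraction $\cT^*$ preserves the closed set $\mathcal C$, so $W^*\in\mathcal C$. The points in \eqref{slice} and \eqref{measure} are active. At them $\chi$ equals $\one_A(\xi)$ and $\phi(0,0)=\gamma^*(A)$, respectively. This proves both formulas, with $c_1=\kappa(1)$ and $c_0=\kappa(0)$. If $A$ is analytic and not Borel, \eqref{slice} shows that $W^*$ is not Borel. By Theorem \ref{thm:exist}(1), there is no bounded Borel value function.\hfill$\Box$

\appendix

\section{Measurability of the solution maps}

We extend the coefficients by zero outside their domains.

\begin{lemma}\label{lem:borel}
\begin{enumerate}
\item Let $\Lambda$ be the set of tuples
\[
(t,x,\bu,\bv,X,G,y)\in\cX^T\times\mathbb H^0\times\mathbb H^0\times\mathbb S^0\times\mathbb H^0\times\R
\]
such that $X$ solves \eqref{sde}, and \eqref{bsde} has a solution with $\E[\sup|Y|^2+\int_0^T|Z|^2dr]<\infty$ and $\E[Y_t]=y$. Then $\Lambda$ is analytic.
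\item There are continuous maps $t\mapsto\bu^j(t)\in\mathbb H^0$, $j\ge1$, whose values at each $t$ form a dense subset of the $\mathbb F^t$-progressive processes vanishing before $t$. The set $\{(t,\bu):\bu\in\cU[t,T]\}$ is Borel, and likewise for $\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use two facts. First, for a Borel function $\varphi$ and a Euclidean parameter $a$, the map $(a,H)\mapsto\varphi(a,\cdot,H)$ is Borel into $\mathbb H^0$. Indeed, this is true for continuous $\varphi$ and is preserved by pointwise limits. The same holds for random variables in place of processes.

Second, $H\mapsto\int H\,dr$ and $H\mapsto\int H\,dB$ are Borel maps into $\mathbb S^0$, with Borel domains. Their domains are the sets on which the continuous maps $H\mapsto\int_0^T(|H|\wedge j)\,dr$, respectively $H\mapsto\int_0^T(|H|^2\wedge j)\,dr$, converge in probability as $j\to\infty$. On these sets they are limits of integrals of truncations of $H$, which depend continuously on $H$.

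The process $\one_{[t,\tau)}$ is a.e.\ a Borel function of $t$, $r$ and the running minimum of $1\wedge d_\cX(X)$. Moreover,
\[
\tau=t+\int_0^T\one_{[t,\tau)}\,dr,\qquad X_\tau=x+\int_0^T\one_{[t,\tau)}(\alpha\,dr+\beta\,dB).
\]
So all terms in \eqref{sde} and \eqref{bsde} are Borel functions of the tuple and of $(Y,Z)\in\mathbb S^0\times\mathbb H^0$. The expectation of a non-negative random variable is lower semicontinuous for convergence in probability, so the remaining requirements are Borel too. Thus $\Lambda$ is the projection of a Borel set.

(2) Take bounded continuous functions $\varphi_j$ on $[0,T]\times\Omega$ that are dense in $L^1(\mu)$ for every finite Borel measure $\mu$. Put
\[
\bu^j(t)_r=\one_{\{r\ge t\}}\,\varphi_j\big(r,B_{(\cdot\wedge r)\vee t}-B_t\big).
\]
This is continuous in $t$. Every $\mathbb F^t$-progressive process agrees a.e.\ with a Borel function of the same two arguments, which gives the density. Hence $\bu\in\cU[t,T]$ if and only if the infimum of the distances from $\bu$ to the $\bu^j(t)$ is zero, and $\one_{\{r\ge t,\ \bu_r\notin\cU\}}=0$ in $\mathbb H^0$. Both conditions are Borel.
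\end{proof}

\section{Proof of Theorem \ref{thm:zfc}}

As in Step 3 of the proof of Theorem \ref{thm:exist}, it is enough to find a closed subset of $\cB$ that contains $0$, consists of functions of the stated kind, and is preserved by $\cT$.
\smallskip

(1) The upper semianalytic functions are universally measurable and are closed under pointwise limits \cite[Section 7.7]{BS}. Let $J$ be one of them, with $|J|\le Cb_1$. The set
\[
D=\{(r,x,w):x\notin\cX\ \text{ or }\ -Cb_1(r,x)\le w\le J(r,x)\}
\]
is analytic. For an analytic set $D$, the set of probability measures with $\mu(D)=1$ is analytic \cite[Proposition 7.43]{BS}. By the comparison theorem for Lipschitz BSDEs \cite{EPQ}, $\mu_{X,G}(D)=1$ implies
\[
\cJ(t,x;\bu,\bv;G)\le\cJ(t,x;\bu,\bv;J[X]),
\]
with equality for $G=J(\cdot,X)$. So $\cT J(t,x)>c$ if and only if there is a tuple $(t,x,\bu,\bv,X,G,y)\in\Lambda$ with admissible controls, $y>c$ and $\mu_{X,G}(D)=1$. This condition on $(t,x)$ is analytic.
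\smallskip

(2) Assumptions B1--B3 and A1--A4 hold with $b_1=1$ and constant $b_2,b_3,b_4$. We use the bounded Borel functions that are uniformly continuous in $x$, uniformly in $t$. Let $J$ be one of them. Compare two triples $(x,\bu,\bv)$ and $(\bar x,\bar\bu,\bar\bv)$ with the same initial time $t$, and let
\[
|x-\bar x|+\|\bu-\bar\bu\|_2+\|\bv-\bar\bv\|_2\to0.
\]
All limits below are uniform in $t$ and in the triples.

The Lipschitz estimate for SDEs gives $\E\sup|X-\bar X|^2\to0$. On the event $\{\sup|X-\bar X|\le h\}$, both exit times lie between the times $\tau_h$ and $\tau_{-h}$ of $X$. By \eqref{graze}, $\E|\tau-\bar\tau|\to0$. Put $\sigma=\tau\wedge\bar\tau$. The a priori estimate for BSDEs, applied to $Y-\Psi(\sigma,X_\sigma)$ on $[\sigma,\tau]$, yields
\[
\E|Y_\sigma-\Psi(\sigma,X_\sigma)|^2\le C\,\E\big[|\Psi(\tau,X_\tau)-\Psi(\sigma,X_\sigma)|^2+\tau-\sigma\big]\le C'\,\E[\tau-\sigma].
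\]
The same holds for $\bar Y$, so $\|Y_\sigma-\bar Y_\sigma\|_2\to0$. On $[t,\sigma)$, the two generators at the same $(y,z)$ differ by at most a constant times
\[
|X-\bar X|+|\bu-\bar\bu|+|\bv-\bar\bv|+|J(\cdot,X)-J(\cdot,\bar X)|,
\]
which tends to $0$ in $L^2$. By the stability of BSDEs, $\E|Y_t-\bar Y_t|\to0$.

It follows that $\cT J$ is uniformly continuous in $x$, uniformly in $t$. It also follows that the supremum and the infimum may be restricted to the countable families of Lemma \ref{lem:borel}(2), projected onto $\cU$ and $\cV$ on $[t,T]$. For each pair from these families, the payoff is a function of $(t,x)$ whose graph is analytic, by Lemma \ref{lem:borel}(1). Such a function is Borel \cite[14.12]{Kechris}. Hence $\cT J$ is Borel.\hfill$\Box$

\end{document}
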